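# On the noise threshold for stability of heterogeneous routing games with finitely many users

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy best response dynamics of $n$ users with user-specific delays is studied on parallel routes and on their series compositions. On these graphs the deterministic logit dynamics is known to converge at a rate that depends neither on the game nor on the inverse noise $\eta$. It is proved that this guarantee survives in the finite system up to $\eta\approx\sqrt n$, and no further. Suppose that there are $m$ parallel routes in total, and that the delays are non-decreasing, with first and second derivatives bounded by one. If $(1+\eta)(m\log n)^6\le c\sqrt n$, the dynamics mixes in total variation after $O(\log n)$ revisions per user. If instead $C\sqrt n\log^{3/2}n\le\eta\le n$, there is a game, depending on $n$ and $\eta$, with three routes, four populations and affine delays, in which a constant fraction of the users can stay away from the unique fixed point for a time $\exp(c\eta^2/(n\log^2n))$. The slowdown is caused by self-sustaining fluctuations, which the deterministic limit does not see.

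## I. INTRODUCTION

Routing games describe users who share a road network and slow each other down. If all users perceive the same delays, the game has a potential, and the logit dynamics converges to a perturbed Wardrop equilibrium [3]. If the delays are user-specific, the potential is in general lost, even on parallel routes [4].

Cianfanelli and Como [1], [2] proved that parallel routes and their series compositions are stable nonetheless. Under the deterministic logit dynamics, the aggregate flows on parallel routes contract in $l_1$ at unit rate, for every game and every inverse noise $\eta$. This uniformity matters, because Wardrop equilibria are recovered only as $\eta\to\infty$.

The deterministic dynamics stands for a stochastic process, in which $n$ users revise their routes one at a time [5]. Kurtz's theorem [6] justifies the replacement, but the standard error bound grows exponentially in $\eta t$. It leaves open how small the noise can be before $n$ actual users stop behaving as the theory predicts.

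The available results on the stochastic process do not settle this question. Path coupling [18] applies when $\eta$ is of order one. Barbour, Brightwell and Luczak [7] prove cutoff for density dependent chains with an attracting fixed point, but their rate functions, hence $\eta$, are fixed. The low-noise bounds of Auletta *et al.* [8] require a potential or dominant strategies. The results of Kleer [9] and Tanaka [10] concern homogeneous users, for whom the stationary law is an explicit Gibbs measure. With heterogeneous users the chain is in general not reversible, and the aggregate flows are not a Markov process. Ackermann and Röglin [11] analyze exact best responses on special classes of such games. We know of no earlier mixing bound for general heterogeneous users that lets $\eta$ grow as a power of $n$.

In this work we determine the critical power. Consider a fixed number $m\ge3$ of routes, smooth non-decreasing delays with bounded derivatives, and $\eta=n^\alpha$. If $\alpha<1/2$, every game mixes in time $O(\log n)$, even when each user has her own delay functions. If $1/2<\alpha\le1$, the worst-case mixing time is at least $\exp(n^{2\alpha-1-o(1)})$. The second statement holds although the deterministic dynamics still contracts at unit rate and, for $\alpha<1$, a single user has a vanishing effect on the choices of the others. Noise-induced metastability is known in chemical and population models [12], [13]. Here it overturns a global contraction.

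Section II introduces the model. Section III states the two main theorems and proves the first one. Section IV gives the game that proves the second one, and shows that neither two routes nor one population would suffice. Section V lists open problems. The technical proofs are in the appendices.

### A. Notation

Vectors are rows, $\delta_a$ is the $a$-th unit vector, and $\mathbf 1$ is the all-one vector. Inequalities between vectors are entrywise. A *generator* is a square matrix with non-negative off-diagonal entries and zero row sums. Relative entropy is denoted by $\mathrm{KL}$, and logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change from line to line. We assume $n\ge2$ and write
$$\beta=\eta/n,\qquad \ell=m\log n .$$

## II. MODEL DESCRIPTION

As in [1], a multigraph is *simple* if it consists of parallel routes from the origin to the destination. Consider one with $m\ge2$ routes and $n$ users. User $i$ perceives the delay $d_a^i(f)\ge0$ on route $a$ when a fraction $f$ of the users takes it. A *population* is a set of users with the same delay functions. The number of populations is arbitrary.

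**Assumption 1.** Every $d_a^i$ is differentiable on $[0,1]$. Its derivative takes values in $[0,1]$ and is $1$-Lipschitz.

Any finite family of non-decreasing $C^2$ delays satisfies this assumption after a change of units, which rescales $\eta$. We extend the delays affinely outside $[0,1]$.

A configuration $s$ assigns a route $s_i$ to each user. Its *load* $X_a$ is the number of users on route $a$. For $x\in\mathbb R^m$, let
$$p^i_a(x)=\frac{\exp(-\eta\, d_a^i(x_a/n))}{\sum_b\exp(-\eta\, d_b^i(x_b/n))}. \tag{1}$$

**Definition 1 (Noisy best response).** Each user has an independent Poisson clock of unit rate. When her clock rings, user $i$ draws her new route from
$$p^i(X+\mathbf 1-\delta_{s_i}), \tag{2}$$
that is, she evaluates each route at the load it would have if she took it.

On a series composition of simple graphs, a revising user draws from (2) independently in each component. This is the logit choice among complete routes, because delays add up. In this case $m$ denotes the total number of routes of the components.

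The resulting Markov chain $S(t)$, with loads $X(t)$, has a unique stationary law $\nu$.

**Definition 2 (Mixing time).** The mixing time $t_{\rm mix}$ is the first time at which the law of $S(t)$ is within total variation distance $1/4$ of $\nu$, for every initial configuration.

One unit of time corresponds to one revision per user on average.

### A. The deterministic limit

On a simple graph, the loads of the deterministic logit dynamics satisfy
$$\dot x=F(x)-x,\qquad F(x)=\sum_ip^i(x). \tag{3}$$
We recall why (3) contracts, in a form needed later.

For a positive probability vector $p$ and $\theta\in\mathbb R^m$, let $p[\theta]$ be the probability vector proportional to $(p_ae^{-\theta_a})_a$. Differentiating $u\mapsto p[u\theta]$ gives
$$p[\theta]-p=\sum_{a\ne b}\theta_a\,c_{ab}\,(\delta_b-\delta_a),\qquad c_{ab}=\int_0^1p[u\theta]_a\,p[u\theta]_b\,du. \tag{4}$$
We also use the elementary bounds
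$$\Big|\log\frac{p[\theta]_a}{p_a}\Big|\le2\|\theta\|_\infty,\quad \|p[\theta]-p\|_1\le2\|\theta\|_\infty,\quad \mathrm{KL}(p[\theta]\,\|\,p)\le\tfrac12\|\theta\|_\infty^2. \tag{5}$$

Since the delays are non-decreasing, $p^i(x')=p^i(x)[\theta]$, where each $\theta_a$ is a non-negative multiple of $x_a'-x_a$. By (4),
$$F(x')-F(x)=(x'-x)\tilde Q \tag{6}$$
for a generator $\tilde Q$ depending on $x$ and $x'$. Hence (3) has a unique fixed point $x^*$, and
$$\|x(t)-x^*\|_1\le e^{-t}\|x(0)-x^*\|_1,$$
as proved in [1]. We write $\bar p^i=p^i(x^*)$ for the choice probabilities at the fixed point. On a series composition, $x^*$ collects the fixed points of the components.

## III. NOISY BEST RESPONSE AND ITS STABILITY

The first theorem gives a guarantee that, like the deterministic one, is uniform over games.

**Theorem 1 (Rapid mixing).** *There are absolute constants $c,C>0$ with the following property. Consider a game satisfying Assumption 1 on a simple graph, or on a series composition of simple graphs. Suppose that*
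$$(1+\eta)(m\log n)^6\le c\sqrt n. \tag{7}$$
*Then:*

1. *$t_{\rm mix}\le32\log n$;*
2. *from every initial configuration, with probability at least $1-1/n$,*
$$\|X(t)-x^*\|_\infty\le C(m\log n)^2\sqrt n\qquad\text{for all }t\in[\log n,n].$$

The second theorem shows that $\sqrt n$ cannot be replaced by a larger power. Call user $i$ *misplaced* if she is on a route $a$ with $\bar p_a^i\le n^{-3}$.

**Theorem 2 (Metastability).** *There are absolute constants $c,C>0$ with the following property. Let*
$$C\sqrt n\log^{3/2}n\le\eta\le n,\qquad T=\exp\Big(\frac{c\,\eta^2}{n\log^2n}\Big).$$
*There is a game on three parallel routes, with four populations and affine delays satisfying Assumption 1, for which each of the following holds with probability at least $1-1/n$:*

1. *from one initial configuration, at most $n/200$ users are misplaced at every time $t\le T$;*
2. *from another one, at least $n/100$ users are misplaced at every time $t\le T$.*

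*In particular, $t_{\rm mix}\ge T$.*

**Corollary 1 (Critical exponent).** *Fix $m\ge3$ and let $\eta=n^\alpha$. As $n\to\infty$, the largest mixing time among the games on $m$ parallel routes that satisfy Assumption 1 is $\Theta(\log n)$ if $\alpha<1/2$. It is at least $\exp(n^{2\alpha-1-o(1)})$ if $1/2<\alpha\le1$.*

**Remark 1.** The game of Theorem 2 depends on $n$ and $\eta$. The threshold therefore concerns the worst case over games, which is the sense in which the rate of [1] is uniform. A particular game may mix rapidly well beyond it.

Theorem 1 is obtained through three intermediate results. Lemma 1 bounds the response of a linear system to perturbations of its fluxes. Proposition 1 confines the loads near $x^*$. Proposition 2 couples two copies of the dynamics there.

**Lemma 1 (Response to fluxes).** *Let $n\ge4$ and $2\le m\le n$. Let $G$ be an $m\times m$ generator with $|G_{aa}|\le n$ for all $a$. Put $P_t=e^{tG}$ and $\mu=\mathbf 1(I-2G)^{-1}$. Then $1/(3n)\le\mu_a\le m$ and $\mu P_t\le e^{t/2}\mu$. Moreover, for every $r$,*
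$$\sum_{a\ne b}(1+\mu_aG_{ab})\int_0^\infty e^{-t}\,|P_t(b,r)-P_t(a,r)|\,dt\le\Lambda\mu_r, \tag{8}$$
*where $\Lambda=C_0m^3\log^2n$ and $C_0$ is an absolute constant.*

The proof is in Appendix A. The point is that the rates may be as large as $n$, while $\Lambda$ depends on $n$ only logarithmically.

**Proposition 1 (Concentration).** *Consider a simple graph, under Assumption 1 and (7). There is $R=C\ell^2\sqrt n$ such that, from every initial configuration and with probability at least $1-n^{-6}$, the loads belong to the window*
$$\mathcal W=\{x:\|x-x^*\|_\infty\le R\}$$
*at all times $t\in[\log n,n]$.*

The proof, in Appendix B, uses the contraction of [1] path by path. It compares the loads with a solution of (3) that starts at $x^*$ and is driven by the same noise.

The usual coupling is not enough for the next step. A unit difference between the loads of two copies can change the choices of order $\eta$ users per unit time, and each of them later creates a new difference. We therefore let the second copy ignore small differences, and pay for this in relative entropy. The device is that of generalized couplings [14].

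**Proposition 2 (Approximate coupling).** *Consider a simple graph, under Assumption 1 and (7), and let $T_0=3\lceil7\log_2n\rceil$. For any two initial configurations there is a process $(S,S')$ on $[0,T_0]$, driven by one set of clocks, such that:*

1. *$S$ is the noisy best response dynamics;*
2. *at each revision, given the joint past, the choice in $S'$ has relative entropy at most $C\beta^2\ell^8$ with respect to the rule (2) evaluated at $S'$;*
3. *the probability that both load vectors stay in $\mathcal W$ throughout $[0,T_0]$, and yet $S(T_0)\ne S'(T_0)$, is at most $1/n$.*

The proof is in Appendix C.

*Proof of Theorem 1.* Condition (7) with small $c$ forces $n$ to be large and $m\le n^{1/12}$. Each component evolves as the dynamics on a simple graph. Statement 2 thus follows from Proposition 1 and a union bound over the components.

For statement 1, start two copies from arbitrary configurations. Run both according to (2) until time $\log n$. Then apply Proposition 2 in every component, with common clocks and conditionally independent draws, until time $t_1=\log n+T_0\le32\log n$.

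Compare the law of the clocks and of the path of $S'$ with the corresponding law for the true dynamics. There are at most $m$ components and, on average, $nT_0$ modified revisions. By the chain rule and the convexity of relative entropy, the relative entropy between the two laws is at most
$$C\,m\,nT_0\,\beta^2\ell^8\le C\eta^2\ell^9/n .$$
By Pinsker's inequality and (7), their total variation distance $\varepsilon$ is at most $1/10$ if $c$ is small.

By Proposition 1, the loads of $S$ leave their windows during $[\log n,t_1]$ with probability at most $1/n$. Those of $S'$ do so with probability at most $1/n+\varepsilon$. Hence
$$\mathbb P\big(S(t_1)\neq S'(t_1)\big)\le\varepsilon+(m+2)/n .$$
The true laws at time $t_1$ from any two initial configurations are therefore within distance $2\varepsilon+(m+2)/n\le1/4$. Averaging one initial configuration over $\nu$ proves statement 1. ∎

## IV. EXAMPLES

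This section first describes the game of Theorem 2. It then treats two cases in which its behaviour is impossible.

**Example 1.** Let $N=\lfloor n/4\rfloor$ and $N'=n-3N$. For a small absolute constant $\epsilon$, set
$$w=\frac{4\log n}{\beta},\qquad W=\frac{\epsilon N}{w}.$$
In the range of Theorem 2, $W$ is much larger than $w$. The delays are as follows, where $f$ is the fraction of users on the route.

| Population | Size | Route 1 | Route 2 | Route 3 |
|---|---|---|---|---|
| 1 | $N$ | $f$ | $(2N-w)/n$ | $2$ |
| 2 | $N$ | $(N+N'/2-W)/n$ | $f$ | $2$ |
| 3 | $N$ | $f$ | $2$ | $(2N+w)/n$ |
| 4 | $N'$ | $2$ | $0$ | $0$ |

Routes with delay $2$ are almost never chosen. At the fixed point, population 1 uses route 2, populations 2 and 3 use route 1, and population 4 splits evenly between routes 2 and 3.

For $j=1,2,3$, let $U_j$ be the number of users of population $j$ on route $j$. These users are misplaced. Let $U_4$ be the number of users of population 4 on route 2, minus $N'/2$. When no route with delay $2$ is used, the shifted loads $y_1=X_1-2N+w$ and $y_2=X_2-N-N'/2+W$ satisfy
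$$y_1=w+U_1-U_2-U_3,\qquad y_2=W-U_1+U_2+U_4 .$$
Their sum is
$$v=y_1+y_2=w+W+U_4-U_3. \tag{9}$$
Revising users of population 1 tend to become misplaced if $y_1<0$, those of population 2 if $y_2<0$, and those of population 3 if $y_1>2w$.

**Proposition 3.** *In the range of Theorem 2, start Example 1 with $U_3=0$ and $|U_4|\le1/2$, and with no user on a route with delay $2$. Statement 1 of Theorem 2 holds if initially $U_1=U_2=0$. Statement 2 holds if initially $U_1=U_2=N$.*

The proof is in Appendix D. Informally, the mechanism is the following. While $y_1,y_2>0$, the misplaced users of populations 1 and 2 return to their equilibrium routes. The two streams cancel on average, so the deterministic loads do not see them, but they make $y_1$ fluctuate. Each excursion of $y_1$ above $2w$ sends users of population 3 to route 3, which lowers $v$. The fluctuations of population 4 then carry $v$ below zero. There $y_1$ or $y_2$ is negative, and users of populations 1 and 2 become misplaced again.

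The fluctuations push $v$ down at a speed of order $N/w$, against a restoring drift of order $W\gg w$. This requires $w\ll\sqrt n$. The three thresholds are distinct only if $\beta w\gg1$. The two requirements are compatible when $\eta\gg\sqrt n$.

*Proof of Theorem 2 and Corollary 1.* By Proposition 3, the laws at time $T$ from the two initial configurations are at distance at least $1-2/n>1/2$. Hence $t_{\rm mix}\ge T$.

For fixed $m>3$, add routes with delay $2$ for everybody. A revision selects a route with delay $2$ with probability at most $me^{-\eta}$, so the argument is unchanged. The upper bound in the corollary is Theorem 1. A lower bound of order $\log n$ already holds when all delays are zero, since the users are then independent [18]. ∎

**Proposition 4 (Two routes, or one population).** *Consider a simple graph, under Assumption 1.*

1. *If $m=2$ and $\eta\le n$, then $t_{\rm mix}\le8(1+\log n)+4\eta$.*
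2. *If there is one population, the loads form a Markov chain whose mixing time is at most $\log(4n)$, for every $\eta$.*

Both statements follow from standard couplings, given in Appendix E.

## V. CONCLUSIONS AND FUTURE WORKS

On parallel routes and their series compositions, the stability of the deterministic logit dynamics extends to $n$ heterogeneous users with smooth delays as long as $\eta$ is below $\sqrt n$, up to a power of $m\log n$. Slightly above $\sqrt n$ it can fail on three routes, with a constant fraction of the users misplaced for a superpolynomial time.

Several questions remain. The logarithmic gap between the two theorems is not closed, and the dependence on $m$ is probably not optimal. The proof of Theorem 1 uses the bound on second derivatives, and we do not know the critical exponent for delays that are only Lipschitz. Finally, the exact growth of the worst-case mixing time above the threshold is open.

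## APPENDIX A: PROOF OF LEMMA 1

We have $\mu=\frac12\int_0^\infty e^{-t/2}\,\mathbf 1P_t\,dt$, so $\mu\ge0$ and $\sum_a\mu_a=m$. The identity $\mu G=(\mu-\mathbf 1)/2$ gives $\mu_a(1+2|G_{aa}|)\ge1$. It also gives $\frac d{dt}(e^{-t/2}\mu P_t)\le0$. This proves the first two claims.

The terms of (8) with weight $1$ sum to at most
$$2m\int_0^\infty e^{-t}(\mathbf 1P_t)_r\,dt\le4m\mu_r .$$

For the other terms, let $\bar G=G+\frac12(\mathbf 1^{\top}\mathbf 1/m-I)$. This is a generator, and $\mu\bar G=0$. Put $\Phi_{ab}=\mu_a\bar G_{ab}\ge\mu_aG_{ab}$ for $a\ne b$, and let $\phi_t$ be the $r$-th column of $e^{t\bar G}$. On zero-sum row vectors $\bar G$ acts as $G-I/2$. Hence
$$\phi_t(b)-\phi_t(a)=e^{-t/2}\big(P_t(b,r)-P_t(a,r)\big),$$
and it remains to bound $\int_0^\infty e^{-t/2}\sum_{a\ne b}\Phi_{ab}|\phi_t(b)-\phi_t(a)|\,dt$.

*Step 1: from fluxes to time derivatives.* We claim that every real column vector $\phi$ satisfies
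$$\sum_{a\ne b}\Phi_{ab}|\phi(a)-\phi(b)|\le m\sum_a\mu_a|(\bar G\phi)(a)|. \tag{10}$$
Fix a state $k$, and let $\psi=(\phi-\phi(k))_+$. If $\phi(a)<\phi(k)$, then $(\bar G\psi)(a)\ge0$. Otherwise,
$$(\bar G\psi)(a)=(\bar G\phi)(a)+\sum_{b\ne a}\bar G_{ab}(\phi(k)-\phi(b))_+ .$$
Multiply by $\mu_a$ and sum over $a$. Using $\mu\bar G\psi=0$, and keeping the last sum only for $a=k$, we get
$$\sum_{b\ne k}\Phi_{kb}(\phi(k)-\phi(b))_+\le\sum_a\mu_a\big(-(\bar G\phi)(a)\big)_+ .$$
Add the same inequality for $-\phi$ and sum over $k$. This proves (10).

For $\phi=\phi_t$, the right side of (10) equals $m\mu_r\sum_a|\dot u_a(t)|$, where
$$u_a(z)=\frac{\mu_a}{\mu_r}\,e^{z\bar G}(a,r).$$
The function $u_a$ is entire. Since $\mu\bar G=0$, it takes values in $[0,1]$ for real $z\ge0$.

*Step 2: a sector bound.* The following estimate is a numerical range version of the eigenvalue bound of Dmitriev and Dynkin [15]. The array $\Phi$ is a circulation, hence a non-negative combination of directed cycles of length at most $m$. For complex $\phi$,
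$$\langle\phi,-\bar G\phi\rangle_\mu=\sum_{a\ne b}\Phi_{ab}\,\overline{\phi(a)}\,(\phi(a)-\phi(b)).$$
By the discrete Fourier transform, a cycle of length $k$ contributes a non-negative combination of the numbers $1-e^{2\pi\mathrm i j/k}$. The nonzero ones have argument at most $\pi/2-\pi/k$ in absolute value. Therefore $e^{z\bar G}$ is a contraction of $L^2(\mu)$ for $|\arg z|\le\pi/m$. In this sector,
$$|u_a(z)|\le\sqrt{\mu_a/\mu_r}\le n^2 .$$

*Step 3: interpolation.* The three lines theorem, in the variable $\log z$, gives $|u_a(z)|\le n^{2m|\arg z|/\pi}$ in the sector. Thus $|u_a(z)|\le2$ for $|\arg z|\le1/\ell$. Cauchy's estimate on the disc of radius $t/(2\ell)$ around $t$ yields $|\dot u_a(t)|\le4\ell/t$. We also have $|\dot u_a(t)|\le(n+1)\mu_a/\mu_r\le n^4$. Splitting the integral at $t=n^{-4}$,
$$\int_0^\infty e^{-t/2}|\dot u_a(t)|\,dt\le Cm\log^2n .$$
Together with (10), this proves (8). ∎

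## APPENDIX B: PROOF OF PROPOSITION 1

In this appendix and the next one, (7) is in force. Its constant $c$ is chosen after all the others.

We use Freedman's inequality in continuous time [16, Lemma 2.1]. If a martingale starts at zero, has jumps bounded by $1$, and has predictable quadratic variation at most $\sigma^2$, then its absolute value exceeds $u$ with probability at most $2\exp(-u^2/(2u+2\sigma^2))$.

**Lemma 2.** *Let $G,P_t,\mu$ be as in Lemma 1, and let $1\le A\le n^4$. Let $M$ be a compensated sum of jumps, with at most one jump at each revision time and none at other times. Suppose that the jumps have the form $\delta_b-\delta_a$, with predictable intensities at most $A(1+\mu_aG_{ab}+\mu_bG_{ba})$. Put*
$$Z(t)=\int_0^te^{-(t-u)}\,dM(u)\,P_{t-u}.$$
*With probability at least $1-n^{-6}$,*
$$|Z_r(t)|\le C\big(\sqrt{A\ell^3\mu_r}+\log n\big)\qquad\text{for all $r$ and all }t\le n .$$

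*Proof.* For fixed $t$, $Z_r(t)$ is the final value of a martingale with jumps bounded by $1$. Since $|P_u(b,r)-P_u(a,r)|\le1$, (8) bounds its predictable quadratic variation by $2A\Lambda\mu_r$. Freedman's inequality gives the stated bound at time $t$, except with probability $n^{-20}$.

Take a union bound over $r$ and over a grid of mesh $n^{-10}$. Except with probability $n^{-7}$, no grid interval contains two revisions. Within an interval, the drift of $Z$ is then at most $n^6$ and there is at most one jump. Hence each coordinate changes by at most $2$. ∎

Define
$$\gamma_a^i=\beta\,(d_a^i)'(x_a^*/n)\in[0,\beta],\qquad Q_{ab}=\sum_i\gamma_a^i\,\bar p_a^i\,\bar p_b^i\quad(a\ne b),$$
and complete $Q$ to a generator. Then $|Q_{aa}|\le\eta\le n$. From now on, $\mu=\mathbf 1(I-2Q)^{-1}$. Assumption 1 gives
$$\Big|\eta d_a^i\Big(\frac{x_a^*+h}{n}\Big)-\eta d_a^i\Big(\frac{x_a^*}{n}\Big)-\gamma_a^ih\Big|\le\frac{\beta h^2}{2n}. \tag{11}$$

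*Step 1: removing the initial condition.* By (2) and (5),
$$dX=(F(X)-X+g(t))\,dt+dM,\qquad\|g(t)\|_1\le2\eta,$$
where $M$ satisfies the hypotheses of Lemma 2 with $G=Q$ and $A=n$. Let $\hat X$ be the pathwise solution of
$$d\hat X=(F(\hat X)-\hat X)\,dt+dM,\qquad\hat X(0)=x^*.$$
The noise cancels in $X-\hat X$. By (6),
$$\|X(t)-\hat X(t)\|_1\le2ne^{-t}+2\eta. \tag{12}$$
It remains to bound $h=\hat X-x^*$.

*Step 2: linearization.* We claim that, if $\beta\|h\|_\infty\le1$, then
$$F(x^*+h)-F(x^*)=hQ+\sum_{a\ne b}J_{ab}(\delta_b-\delta_a),\qquad|J_{ab}|\le C\beta h_a^2(1+Q_{ab}). \tag{13}$$
It is essential that the bound involves $h_a$ only.

Move from $x^*$ to $x^*+h$ one coordinate at a time, in increasing order of $|h_a|$, and apply (4) to each move. While coordinate $a$ is moved, every intermediate distribution of user $i$ equals $\bar p^i[\theta]$ with $\|\theta\|_\infty\le\beta|h_a|$. By (5), the corresponding coefficient is
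$$c^i_{ab}=\bar p_a^i\bar p_b^i\,(1+O(\beta|h_a|)).$$
By (11), it is multiplied by $\gamma_a^ih_a+O(\beta h_a^2/n)$. Summing over $i$ proves (13).

*Step 3: bootstrap.* Let $P_t=e^{tQ}$ and $\rho=C_1\ell^3n$. Work on the event of Lemma 2. Since $n\mu_r\ge1/3$, a large $C_1$ gives $|Z_r(t)|\le\frac14\sqrt{\rho\mu_r}$.

Suppose that $h_a^2\le\rho\mu_a$ for all $a$ at all times before $t$. Then (13) applies, and $|J_{ab}|\le C\beta\rho m(1+\mu_aQ_{ab})$. Variation of constants gives
$$h_r(t)=Z_r(t)+\sum_{a\ne b}\int_0^tJ_{ab}(u)\,e^{-(t-u)}\big(P_{t-u}(b,r)-P_{t-u}(a,r)\big)\,du .$$
By (8), the sum is bounded in absolute value by
$$C\beta\rho m\Lambda\mu_r\le C\beta\sqrt n\,\ell^6\sqrt{\rho\mu_r}\le\tfrac14\sqrt{\rho\mu_r},$$
where the last inequality is (7). Thus $|h_r(t)|\le\frac12\sqrt{\rho\mu_r}$.

By right continuity, the bounds $h_a^2\le\rho\mu_a$ hold up to time $n$. With (12), for $t\in[\log n,n]$ we obtain
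$$\|X(t)-x^*\|_\infty\le\sqrt{\rho m}+2+2\eta\le C\ell^2\sqrt n .\qquad∎$$

## APPENDIX C: PROOF OF PROPOSITION 2

Let $H=X'-X$. For $a\ne b$, let $D_{ab}$ be the number of users who are on route $a$ in $S$ and on route $b$ in $S'$. Put $\omega_{ab}=\mu_aQ_{ab}+\mu_bQ_{ba}$.

*Step 1: construction.* Let $K=C_2\ell^3$, with $C_2$ large. Divide time into stages $[3k,3k+3)$. During stage $k$, set
$$V=n^32^{-k},\qquad B_a=V\mu_a+K,\qquad\kappa_a=\frac{V\mu_a}{B_a}.$$
Let $\tau$ be the first time at which one of the following conditions fails:

- (a) $X,X'\in\mathcal W$;
- (b) $|H_a|\le B_a$ for all $a$;
- (c) $D_{ab}\le9V(1+\omega_{ab})+30\log n$ for all $a\ne b$.

After $\tau$, both copies draw independently according to (2). Up to and including $\tau$, a revising user $i$ draws from $p=p^i(X+\mathbf 1-\delta_{s_i})$ in $S$. In $S'$ she draws from
$$q=p[\theta],\qquad\theta_a=\gamma_a^i\kappa_aH_a .$$
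By (a), $\|\theta\|_\infty\le2\beta R$. By (a) and (5), the coefficients in (4) satisfy
$$c^i_{ab}=\bar p_a^i\bar p_b^i\,(1+O(\beta R)). \tag{14}$$
Here $\beta R$ is small, by (7).

The two draws are coupled as follows. A pair $(a,b)$ with $a\ne b$ receives probability $\xi^i_{ab}=(\theta_a-\theta_b)_+c^i_{ab}$. The pair $(a,a)$ receives probability $p_a-\sum_b\xi^i_{ab}$, which is non-negative because $\theta$ is small. By (4) and the symmetry of $c^i_{ab}$, the marginals are $p$ and $q$. Statement 1 follows.

By (b), $\kappa_a|H_a|\le V\mu_a$. With (14), disagreements of type $(a,b)$ are created at rate
$$\sum_i\xi^i_{ab}\le2V\omega_{ab}. \tag{15}$$

*Step 2: entropy cost.* The rule (2) evaluated at $S'$ is $p[\theta']$, where, by (11) and (a),
$$\theta_a'=\gamma_a^iH_a+O(\beta+\beta R^2/n).$$
By (b), $(1-\kappa_a)|H_a|\le K$. Hence $\|\theta-\theta'\|_\infty\le C\beta\ell^4$, and (5) proves statement 2.

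*Step 3: number of disagreements.* Let $\tilde D_{ab}$ count only the disagreements of type $(a,b)$ that were present initially or created no later than $\tau$. Each is counted until the next revision of its user. Thus $\tilde D_{ab}=D_{ab}$ on $[0,\tau]$.

Fix $t$, and let $z(u)=1+e^{-(t-u)}$. By (15) and $\dot z=z-1$, the process
$$z(u)^{\tilde D_{ab}(u)}\exp\Big(-2\omega_{ab}\int_0^uV(u')\,(z(u')-1)\,du'\Big)$$
is a supermartingale on $[0,t]$. Indeed, the growth of $z$ is exactly offset by the removal of disagreements at unit rate. Since $V(u)\le2^{1+(t-u)/3}V(t)$ and $ne^{-t}\le V(t)$, we get
$$\mathbb E\,2^{\tilde D_{ab}(t)}\le\exp\big(V(t)(1+6\omega_{ab})\big). \tag{16}$$

Apply Markov's inequality on the grid of Lemma 2, and recall that grid intervals contain at most one revision with high probability. It follows that (c) holds throughout $[0,\tau\wedge T_0]$, except with probability $n^{-6}$.

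Moreover, $V(T_0)\le n^{-4}$ and $\omega_{ab}\le n$. By (16), all the $\tilde D_{ab}(T_0)$ vanish, except with probability $n^{-2}$.

*Step 4: difference of the loads.* Fix a stage, and let $G$ be the generator with $G_{ab}=\kappa_aQ_{ab}$. Then $BG=V\mu Q=V(\mu-\mathbf 1)/2$, so $B(I-2G)=(V+K)\mathbf 1$. The vector that Lemma 1 associates with $G$ is therefore
$$\mu^G=\frac{B}{V+K},\qquad\text{and}\qquad(V+K)\,\mu^G_aG_{ab}=V\mu_aQ_{ab}.$$
Up to time $\tau$, (4) and (14) give
$$dH=\Big(H(G-I)+\sum_{a\ne b}J_{ab}(\delta_b-\delta_a)\Big)dt+dM^++dM^-,$$
where
$$|J_{ab}|\le C\beta R\,G_{ab}|H_a|\le C\beta R\,(V+K)\,\mu_a^GG_{ab}.$$
The martingales $M^+$ and $M^-$ account for the creation and the removal of disagreements. We stop them at $\tau$. By (15) and (c), both satisfy the hypotheses of Lemma 2 for $G$, with $A=9(V+K)$.

Suppose that $|H|\le B/2$ at the beginning of the stage. Apply variation of constants from that time, and consider coordinate $r$ after a further time $t\le3$, not beyond $\tau$.

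- The initial condition contributes at most $e^{-t/2}B_r/2$, because $Be^{tG}\le e^{t/2}B$.
- The terms $J_{ab}$ contribute at most $C\beta R\Lambda B_r\le B_r/16$, by (8) and (7).
- Except with probability $2n^{-6}$, the martingales contribute at most $C(\sqrt{\ell^3B_r}+\log n)$. This is at most $B_r/16$ when $C_2$ is large, because $B_r\ge K$.

Hence
$$|H_r|\le\big(\tfrac12e^{-t/2}+\tfrac18\big)B_r .$$
In particular (b) holds during the stage, and $|H|\le B/4$ at its end. The vector $B$ of the next stage is at least half of the current one, so the argument can be repeated. It can also be started, since in stage $0$ we have $|H_r|\le n\le B_r/2$.

There are $O(\log n)$ stages. Outside an event of probability at most $1/n$, the time $\tau$ can thus be at most $T_0$ only if (a) fails, and all the $\tilde D_{ab}(T_0)$ vanish. If (a) never fails, then $\tau>T_0$ and $S(T_0)=S'(T_0)$. This proves statement 3. ∎

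## APPENDIX D: PROOF OF PROPOSITION 3

Put $\Gamma=N/w^2$, so that $\Gamma\ge\eta^2/(65n\log^2n)$ for large $n$. The constant $\epsilon$ is fixed in Step 3, and the constants $C$ of that step do not depend on it. The constant $C$ of Theorem 2 is chosen afterwards. This makes $n$, $w$ and $W/w=\epsilon\Gamma$ as large as needed. Note that $\beta\le1$ and $wW=\epsilon N$.

We first locate the fixed point. At the loads $x^0=(2N,\,N+N'/2,\,N'/2)$ we have $y_1=w$ and $y_2=W$. Since $e^{-\beta w}=n^{-4}$, it follows that $\|F(x^0)-x^0\|_1\le Cn^{-3}$. By (6), and because $(I-\tilde Q)^{-1}$ is stochastic, $\|x^*-x^0\|_1\le Cn^{-3}$. Hence the misplaced users are exactly those counted by $U_1,U_2,U_3$ and those on routes with delay $2$.

A revision selects a route with delay $2$ with probability at most $e^{-\eta}$. At a cost $nTe^{-\eta}$ in probability, we may therefore study the chain in which these routes are forbidden. Let $\mathcal L$ be its generator, and let $\sigma(u)=1/(1+e^{-u})$.

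A revising user of population $j=1,2,3$ chooses route $j$ with probability, respectively,
$$\sigma(-\beta(y_1+\zeta)),\qquad\sigma(-\beta(y_2+\zeta)),\qquad\sigma(\beta(y_1+\zeta-2w)).$$
Here $\zeta\in\{0,1\}$, and $\zeta=0$ if she is on the route whose load appears in the formula. Let $\alpha_j$ be the average of these probabilities over population $j$, and let $\lambda_j$ be the jump rate of $U_j$. Then
$$\mathcal LU_j=N\alpha_j-U_j,\qquad\lambda_j\le\min\{N,\,N\alpha_j+U_j\}\qquad(j=1,2,3).$$
Also $\mathcal LU_4=-U_4$, and $U_4$ jumps at rate $N'/2$.

We use a standard drift estimate in the spirit of [17].

**Lemma 3.** *Suppose that the jumps of a function $\Psi$ are bounded by $J$, and that $\mathcal L\Psi\ge\delta>0$ on a set $\mathcal S$. The probability that $\Psi$ decreases by at least $\Delta$ over some interval $[t,t']\subseteq[0,T]$, with the chain in $\mathcal S$ during $[t,t')$, is at most*
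$$(1+nT)\exp\Big(-\frac{\delta\Delta}{nJ^2}\Big).$$

*Proof.* Let $\lambda=\delta/(nJ^2)$. The total jump rate is at most $n$, so $\lambda J\le1$. The inequality $e^{-u}\le1-u+u^2$, valid for $|u|\le1$, gives $\mathcal Le^{-\lambda\Psi}\le0$ on $\mathcal S$. Apply optional stopping from time $0$ and from each jump time, and sum. ∎

*Step 1: population 4.* Apply Lemma 3 to $\mp U_4$ on $\{\pm U_4\ge W/4\}$, with $J=1$, $\delta=W/4$ and $\Delta=W/4-1$. Except with probability $2(1+nT)e^{-cW^2/n}$,
$$|U_4|\le W/2\qquad\text{on }[0,T]. \tag{17}$$
Note that $W^2/n\ge\epsilon^2\Gamma/5$. The sets used in the next two steps consist only of states with $|U_4|\le W/2$.

*Step 2: the first initial configuration.* Define the convex function
$$\phi(y_1)=\begin{cases}2(y_1-w)^2/w,&|y_1-w|\le w/2,\\2|y_1-w|-w/2,&\text{otherwise}.\end{cases}$$
Put $\Sigma=U_1+U_2+U_3$ and $\Psi=\Sigma+\phi(y_1)$. Initially $\Psi=0$, and its jumps are at most $3$.

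If $\Psi\le W/4$, then $U_3+y_1\le W/4+2w$, and (9) gives $y_2\ge w$. Hence $\alpha_2\le n^{-4}$. We have
$$\mathcal Ly_1=N(\alpha_1-\alpha_2-\alpha_3)-(y_1-w).$$
Using $\phi''\le4/w$ and $\phi'(y_1)(y_1-w)\ge\phi(y_1)$, we obtain
$$\mathcal L\Psi\le N\alpha_1\Big(1+\phi'+\frac2w\Big)+N(\alpha_2+\alpha_3)\Big(1-\phi'+\frac2w\Big)-\Big(1-\frac2w\Big)\Sigma-\phi .$$
The coefficient of $\alpha_1$ is negative if $y_1\le w/2$, and otherwise $\alpha_1\le n^{-2}$. The coefficient of $\alpha_3$ is negative if $y_1\ge3w/2$, and otherwise $\alpha_3\le3n^{-2}$. Therefore
$$\mathcal L\Psi\le1-\Psi/2\le-W/20\qquad\text{on }\{W/8\le\Psi\le W/4\}.$$
Apply Lemma 3 to $-\Psi$. The probability that (17) holds and $\Psi$ exceeds $W/4$ by time $T$ is at most $(1+nT)e^{-cW^2/n}$. Finally, $\Psi\le W/4$ implies $\Sigma\le n/200$.

*Step 3: the second initial configuration.* Let $U=U_1+U_2$, and let $\mathcal B=\{y_1>0,\ y_2>0\}$. Outside $\mathcal B$ we have $\alpha_1+\alpha_2\ge\sigma(-1)\ge1/4$. Hence
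$$\mathcal LU\ge\frac N4-U-\frac N4\,1_{\mathcal B}. \tag{18}$$
We construct a bounded correction that removes the last term on the set
$$\mathcal S=\{N/16\le U\le N/8,\ |U_4|\le W/2\}.$$
All drift estimates below are on $\mathcal S$. On $\mathcal S\cap\mathcal B$, a revising user counted by $U$ changes route with probability at least $1/2$. Thus
$$\lambda_1+\lambda_2\ge N/32\qquad\text{on }\mathcal S\cap\mathcal B. \tag{19}$$

Fix two $C^2$ functions $g$ and $\chi$ on $\mathbb R$. The function $g$ is non-decreasing and constant on each side of $[-2,4]$. It is convex on $(-\infty,3]$, with $g''\ge1$ on $[-1,3]$. The function $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,5]$, and equals $1$ on $[6,\infty)$. Put
$$\psi_1=w^2\,g(y_1/w)\,\chi(v/w).$$
Its first derivatives are $O(w)$ and its second derivatives are $O(1)$.

We have $\mathcal L\psi_1=0$ if $v<4w$. If $v\ge4w$, then $U_3\le2W$ by (9), and the populations contribute as follows.

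- Population 3 contributes at least $-Cw\lambda_3\ge-CwN\alpha_3-C\epsilon N$.
- Population 4 changes only $v$. It contributes nothing unless $v\le7w$, and then at least $-CwW-CN$.
- Populations 1 and 2 change $y_1$ and preserve $v$. They contribute
$$\chi(v/w)\Big[w\,g'(y_1/w)\big(N\alpha_1-N\alpha_2-(U_1-U_2)\big)+\tfrac12(\lambda_1+\lambda_2)\,\tilde g\Big],$$
where $\tilde g$ is an average of values of $g''$ within distance $1/w$ of $y_1/w$.

Consider the last expression. The term with $\alpha_1$ is non-negative. Where $g'\ne0$ we have $|U_1-U_2|=|y_1-w+U_3|\le3W$, so the term with $U_1-U_2$ is at least $-C\epsilon N$. For the two remaining terms there are two cases.

- If $y_1\ge2w$, then $\alpha_3\ge1/2$, so their sum is at least $N/64-CwN\alpha_3$.
- If $y_1<2w$ and $\chi\ne0$, then $y_2>3w$, so $\alpha_2\le n^{-12}$ and its term is negligible. Moreover $\tilde g\ge0$. If also $y_1>0$ and $v\ge6w$, then $\tilde g\ge1$, and by (19) the second-order term is at least $N/64$.

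Altogether, for an absolute constant $C_3$,
$$\mathcal L\psi_1\ge\frac N{64}\,1_{\{v\ge6w,\,y_1>0\}}-C_3wN\alpha_3\,1_{\{v\ge4w\}}-C_3N\,1_{\{4w\le v\le7w\}}-C_3\epsilon N. \tag{20}$$

Next let $\psi_2(v)$ be a $C^1$ function such that
$$\psi_2'=-w\ \text{ on }[8w,\infty),\qquad\psi_2''=1\ \text{ on }(-w,8w),\qquad\psi_2''=-\epsilon\ \text{ on }(-w-10w/\epsilon,\,-w),$$
and $\psi_2'=0$ further to the left. Then $-10w\le\psi_2'\le0$, and $\psi_2'\le-w$ for $v\ge-w$. By (9),
$$\mathcal Lv=-N\alpha_3+(w+W-v),$$
and $w+W-v\le2W$ wherever $\psi_2'\ne0$. The jump rate of $v$ lies between $N/2$ and $2N$. Hence
$$\mathcal L\psi_2\ge wN\alpha_3\,1_{\{v\ge4w\}}+\frac N4\,1_{\{0\le v\le7w\}}-21\epsilon N. \tag{21}$$

Set $\psi=64\psi_1+(256C_3+4)\psi_2$. Since $v>0$ on $\mathcal B$, (20) and (21) give
$$\mathcal L\psi\ge N1_{\mathcal B}-C\epsilon N .$$
The jumps of $\psi$ are at most $Cw$. On states with $|U_4|\le W/2$ we have $v\le2W$, so the oscillation of $\psi$ there is at most $C(wW+w^2/\epsilon)\le C\epsilon N$.

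Let $\Psi=U+\psi/4$, and fix $\epsilon$ small. By (18), $\mathcal L\Psi\ge N/16$ on $\mathcal S$. Initially $U=2N$. If (17) holds and $U$ falls below $N/16$, then $\Psi$ decreases by at least $N/32$ during the last passage through $\mathcal S$. By Lemma 3, this happens by time $T$ with probability at most $(1+nT)e^{-c\Gamma}$. Finally, $N/16\ge n/100$.

*Conclusion.* For either initial configuration, the total failure probability is at most
$$3(1+nT)e^{-c'\Gamma}+nTe^{-\eta},$$
where $c'>0$ is an absolute constant. Choose $c$ in Theorem 2 so that $\log T\le\min\{c'\Gamma,\eta\}/2$. This is possible because $\eta\le n$. Then choose $C$ so that $c'\Gamma\ge6\log n$. The failure probability is at most $1/n$. ∎

## APPENDIX E: PROOF OF PROPOSITION 4

*Two routes.* The probability that a user chooses route 1 is a non-increasing function of the number of other users on it. Its increments are at most $\beta/2\le1/2$ in absolute value. Couple two copies with common clocks and common uniform variables, and define $D_{12},D_{21}$ as in Appendix C.

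A revision first removes the disagreement of the revising user, if she has one. It can then create a disagreement only of the type that is in strict minority. Hence $k=\max\{D_{12},D_{21}\}$ never increases.

While $D_{12}\ne D_{21}$, the value $k$ decreases at rate $k$, and equality at the same value of $k$ is restored at rate at most $\eta/2$. While $D_{12}=D_{21}$, equality is broken at rate at least $k$. The expected time spent at the value $k$ is thus at most $2/k+\eta/(2k^2)$. Summing over $k$, the expected coupling time is at most $2(1+\log n)+\eta$. Markov's inequality proves statement 1.

*One population.* Let $H=X'-X$. Pair the users of the two copies so that as many pairs as possible share a route, and let paired users revise together. Their departures reduce $\|H\|_1$ by $2$ at rate $\|H\|_1/2$, and never increase it.

The two new routes are drawn from $p$ and $p[\theta]$, where $\theta_a$ is a non-negative multiple of $H_a$, computed after the departures. Under a maximal coupling, an outcome $(a,b)$ with $a\ne b$ requires $\theta_a>\theta_b$. Hence $H_a>0$ or $H_b<0$, and the arrivals do not increase $\|H\|_1$. Therefore $\mathbb P(H(t)\ne0)\le ne^{-t}$, which proves statement 2. ∎
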